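# The Cost of Validation by Self-Play: Exhaustive Search Is Almost Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A game-playing program is often improved by self-play. A modification is raced against the current program and kept if it wins significantly. The process is complete when the program is *stable*: neither a modified version nor the initial program has an advantage larger than $\varepsilon$ against it. When winning is transitive, repeated races reach this point after polynomially many games. When it is not, the usual remedy is to keep a population and play a mixture of its members.

We determine the cost of this remedy, up to a polylogarithmic factor in the exponent. With $K$ candidate patterns, a stable mixture always exists within $O(1/\varepsilon)$ modifications of the initial program, and exhaustive search finds one with $K^{O(1/\varepsilon)}$ games. Our main theorem is that every algorithm needs $K^{\tilde\Omega(1/\varepsilon)}$ games in the worst case, even if it observes exact winning probabilities. An exponential lower bound also holds for two coevolving populations whose only modifications add or delete one pattern. Mixed local equilibria of zero-sum games are therefore exponentially harder to find than correlated ones.

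**Keywords:** Genetic programming, self-play, races, non-transitive games, query complexity.

## 1 Introduction

Genetic programming improves a program by testing modifications of it. In the bandit-based genetic programming (BGP) of Hoock & Teytaud (2010), a modification adds one pattern to a Go program, and a race against the current program decides whether to keep it. They prove that one race is consistent, and leave the analysis of cost open. In their experiments, races are chained and the result is then played against the initial program. The goal of the whole process is thus a program which passes two tests:

- no added pattern wins against it with probability above $(1+\varepsilon)/2$;
- the initial program does not win against it with probability above $(1+\varepsilon)/2$.

We call such a program $\varepsilon$-stable. The rejection threshold $0.504$ of BGP corresponds to $\varepsilon=0.008$. This paper is about the number of games needed to find a stable program.

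Hoock and Teytaud stress that good modifications need not add up. In self-play, even a chain of correctly validated modifications can lead to a program which loses to the first one. There may be no stable program at all. A wide literature therefore replaces the current program by a population: halls of fame (Rosin & Belew, 1997), Nash memories (Ficici & Pollack, 2003), and double oracle methods (McMahan *et al.*, 2003; Lanctot *et al.*, 2017). A weighted population is a randomized program, which draws one of its members before each game. The two tests apply to it unchanged.

We prove the following, for a library of $K$ patterns.

- A stable mixture always exists near the initial program, and $K^{O(1/\varepsilon)}$ games suffice to find one (Theorem 3.1).
- For $\varepsilon^{-2}\le K\le e^{1/\varepsilon}$, every algorithm needs $K^{1/(\varepsilon\,\mathrm{polylog}(1/\varepsilon))}$ games (Theorem 4.4). This is the main result. It covers all selection rules, archives and recombination operators.
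- Exponentially many games are still needed if the two sides may use different mixtures and only single additions and deletions are tested (Theorem 5.2).

Earlier lower bounds concern other goals. Hazan & Koren (2016) and Zhang & Sandholm (2024) treat global equilibria, which must resist all opponents. Aldous (1983) treats local optima, and Daskalakis *et al.* (2021) and Bernasconi *et al.* (2026) treat local min-max points. In these three works the output is a single point. Babichenko (2016) and Rubinstein (2016) treat product distributions in general-sum games with many players. Here the game is zero-sum, the output is an arbitrary distribution, and it must satisfy only $O(K)$ inequalities.

This freedom defeats the usual hard instance, a long hidden ascending path. A mixture spread along $O(1/\varepsilon)$ steps of the path hardly changes when all its members advance by one step. Moreover, if the two sides may be *correlated*, stability is reached in polynomial time by regret minimization (Gordon *et al.*, 2008; Zhang *et al.*, 2024; Cai *et al.*, 2024). For global equilibria of zero-sum games, correlation brings nothing, because the marginals of a correlated equilibrium form a Nash equilibrium. For local equilibria, our results show that it brings an exponential gain. We know of no earlier superpolynomial lower bound for unrestricted independent mixtures.

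Section 2 recalls two deviation bounds. Section 3 defines the problem and gives the upper bounds. Section 4 proves the main theorem, and Section 5 treats two populations.

## 2 Non-asymptotic deviation bounds

The outcome of a game is $\pm1$. By Hoeffding's bound, the average of

$$n\ge 2\varepsilon^{-2}\ln(2/\delta) \tag{1}$$

independent outcomes differs from its expectation by less than $\varepsilon$, with probability at least $1-\delta$.

We also use Chernoff's bound. If $X$ is a sum of independent indicators, $EX\le m$ and $a\ge m$, then

$$P(X\ge a)\le (em/a)^a. \tag{2}$$

## 3 Racing algorithms in self-play

We use the following definitions.

- A *program* is a set $x\subseteq\{1,\dots,K\}$ of patterns. The initial program is $\emptyset$.
- A *game* is a function $g(x,y)=-g(y,x)\in[-1,1]$. Program $x$ beats $y$ with probability $(1+g(x,y))/2$.
- A *mixture* is a distribution on programs. We set $g(p,q)=E\,g(x,y)$ for independent $x\sim p$ and $y\sim q$. In particular $g(p,p)=0$.
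- A *modification* $s$ maps programs to programs, and $sp$ is the law of $s(x)$ for $x\sim p$.
- $S_+$ consists of the $K$ additions $x\mapsto x\cup\{a\}$ and the reset $x\mapsto\emptyset$.

A mixture $p$ is **$\varepsilon$-stable** for a set $S$ of modifications if

$$g(sp,p)\le\varepsilon\quad\text{for all }s\in S.$$

For $S=S_+$ these are the two tests of the introduction. The requirement is weak: it holds in particular if no modified version of any member of $p$ has an advantage above $\varepsilon$ against $p$.

Chained races work roughly as follows.

> **Iterated race.** Let $x=\emptyset$.
> **repeat**
> &nbsp;&nbsp;&nbsp;Estimate $g(x\cup\{a\},x)$ with error less than $\varepsilon/2$, for each $a\notin x$.
> &nbsp;&nbsp;&nbsp;**if** some estimate exceeds $\varepsilon/2$ **then** add that pattern to $x$ **else** return $x$.

There are at most $K+1$ rounds, so by Eq. 1 this takes $O(K^2\varepsilon^{-2}\ln(K/\delta))$ games at risk $\delta$. Suppose the game is transitive, in the sense that $g(x,y)>0$ and $g(y,z)\ge0$ imply $g(x,z)\ge0$. Then the output is $\varepsilon$-stable for $S_+$.

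Without transitivity, two patterns suffice to exclude every deterministic solution: let $\{a,b\}$ beat $\{a\}$ and $\{b\}$, let these beat $\emptyset$, and let $\emptyset$ beat $\{a,b\}$. Stable mixtures, however, exist close to the initial program.

**Theorem 3.1 (Exhaustive search)**
*Let $S$ be any finite nonempty set of modifications.*

1. *For every game and every integer $L\ge1$, there is a $(2/L)$-stable mixture of programs obtained from $\emptyset$ by fewer than $L$ modifications.*
2. *For $0<\varepsilon\le1$, an $\varepsilon$-stable mixture can be found with probability at least $1-\delta$ using $(|S|+1)^{O(1/\varepsilon)}\ln(2/\delta)$ games.*

**Proof:** For a probability vector $u$ on $S$, let $Q_up=\sum_su_s\,sp$. Let $p_0$ be the point mass at $\emptyset$, and set $p_u=\frac1L\sum_{i<L}Q_u^ip_0$. Since $g(p_u,p_u)=0$,

$$\sum_su_s\,g(sp_u,p_u)=\frac{g(Q_u^Lp_0,p_u)-g(p_0,p_u)}{L}\le\frac2L. \tag{3}$$

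Each $g(sp_u,p_u)$ is a polynomial in $u$. By Kakutani's theorem, some $u$ maximizes $u'\mapsto\sum_su'_s\,g(sp_u,p_u)$. For this $u$, the left side of Eq. 3 equals $\max_sg(sp_u,p_u)$. This proves part 1.

For part 2, take $L=\lceil4/\varepsilon\rceil$. At most $(|S|+1)^L$ programs are within $L$ modifications of $\emptyset$. Using Eq. 1 and a union bound, compute an antisymmetric estimate of $g$ on all their pairs, with error less than $\varepsilon/2$. Apply part 1 to the estimated game. □

**Remark (correlation):** The averaged iterates $p_u$ are the approximate fixed points used by Zhang *et al.* (2024) and Cai *et al.* (2024). Their method gives the following. Choose $u_1,\dots,u_n$ by exponential weights, playing one game of $sp_{u_r}$ against $p_{u_r}$ for each $s$ in round $r$. Eq. 3, the standard regret bound and Azuma's inequality give, with probability $1-\delta$,

$$\frac1n\sum_r g(sp_{u_r},p_{u_r})\le \frac2L+O\Big(\sqrt{\ln(2|S|/\delta)/n}\Big)\quad\text{for all }s.$$

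So $\tilde O(|S|/\varepsilon^2)$ games suffice if both sides share the random index $r$. Two separately running copies of a program do not share it.

## 4 Theoretical analysis for self-play genetic programming

A *query* returns the exact value of $g(x,y)$ for any two programs chosen by the algorithm. A query can simulate a game, so a lower bound on queries is also a lower bound on games. Algorithms may be randomized and adaptive, and their computation is free.

The hard games contain a long list of hidden *keys*, each of which is a set of patterns. The *level* of a program is roughly the last key that it contains, and a higher level is an advantage. A small bonus hints at keys up to one level above that of the opponent, so a query reveals at most one new key. The main task is to destabilize mixtures spread over many levels. We choose the hints so that, for any such mixture, many pairs of members point to the *same* key. Adding a pattern of that key then gains more than $\varepsilon$.

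### 4.1 A family of games

Fix $0<\alpha\le1$ and $0<\lambda\le1/10$, and set

$$\beta=\frac{\alpha^2}{256},\qquad\gamma=\frac{\lambda\beta}2,\qquad R=\Big\lceil\frac4{\lambda\beta^2}\Big\rceil,\qquad\eta=\frac{\beta^2}{128R}. \tag{4}$$

Let $D,k,\ell$ be positive integers, with $\ell$ even, and let $N=2^D$. We assume

$$\ell k\le K,\qquad\ell\varepsilon\le\frac{\lambda\beta^2}2,\qquad\eta k\ge9,\qquad\Big(\frac e{\eta k}\Big)^{\eta\ell}\le N^{-3}. \tag{5}$$

**Keys.** Fix $\ell$ disjoint groups of $k$ patterns. The keys $Z_1,\dots,Z_{N-1}$ are independent, and each contains one uniformly chosen pattern from each group. Define

$$c_\tau(x)=\frac{|x\cap Z_\tau|}\ell,\qquad w(x)=\min\Big(1,\frac{|x|}{R\ell}\Big),\qquad\psi(c)=\max(0,2c-1)^2.$$

The function $\psi$ is 4-Lipschitz on $[0,1]$, and $1-\psi(c)=4c(1-c)$ for $c\ge1/2$. Since $\ell$ is even, the following hold whenever the arguments are multiples of $1/\ell$ in $[0,1]$:

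$$1-\psi(c)\le4(1-c), \tag{6}$$

$$\ell(1-c)\,[\psi(c+1/\ell)-\psi(c)]\le2(1-\psi(c)), \tag{7}$$

$$\ell\,[\psi(c)-\psi(c-1/\ell)]\le4\sqrt{\psi(c)}. \tag{8}$$

**Levels.** Draw independent uniform variables $\xi_0,\dots,\xi_{N-1}$ in $(0,1)$. Program $x$ *fails* if $\xi_0<w(x)$. Key $\tau$ is *active* if $\xi_\tau<\psi(c_\tau(x))$. The level $T(x)$ is $0$ if $x$ fails or no key is active. Otherwise it is the largest index of an active key.

**Payoffs.** Three more ingredients, which do not depend on the keys, will be specified later:

- a *ladder* $\Lambda(t,t')\in[-1,1]$, antisymmetric and nondecreasing in $t$;
- *hints* $H_\tau(t,t')\ge0$ for $1\le\tau\le N-1$, with $\sum_\tau H_\tau(t,t')\le1$, and $H_\tau(t,t')=0$ unless $t<\tau\le t'+1$;
- a *penalty* $\pi(x)\in[0,1/2]$, which grows by at most $1/(R\ell)$ when a pattern is added.

With $T=T(x)$ and $T'=T(y)$ drawn independently, the game is

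$$g(x,y)=E\Big[\lambda\Lambda(T,T')+\gamma\sum_\tau\big(H_\tau(T,T')c_\tau(x)-H_\tau(T',T)c_\tau(y)\big)\Big]-\pi(x)+\pi(y). \tag{9}$$

The expectation is over the levels only. The function $g$ is antisymmetric, and $|g|\le\lambda+\gamma+1/2\le1$.

Say that $x$ *holds* key $\tau$ if $|x|\le R\ell$ and $c_\tau(x)\ge1/2$. A program can have level $\tau>0$ only if it holds key $\tau$.

The keys are *separated* if any two share at most $\eta\ell$ patterns. In that case

$$\text{every program holds fewer than }4R\text{ keys.} \tag{10}$$

Indeed, holding $4R$ keys would give $|x|\ge2R\ell-\binom{4R}2\eta\ell>R\ell$, because $\eta\le1/(8R)$.

### 4.2 The last key is hard to find

The next argument reveals one hidden object per query, as in the chain constructions of Carmon *et al.* (2020).

**Lemma 4.1 (One key per query)**
*Consider an algorithm which makes at most $N-2$ queries and outputs a mixture $p$. With probability at least $1-3/N$, the keys are separated and the programs holding key $N-1$ have $p$-mass less than $1/2$.*

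**Proof:** By Eq. 2 and Eq. 5, two given keys share more than $\eta\ell$ patterns with probability at most $N^{-3}$. If $|x|\le R\ell$, then $E|x\cap Z_\tau|\le R\ell/k$. So a fixed program holds a given key with probability at most

$$(2eR/k)^{\ell/2}\le(e/(\eta k))^{\eta\ell}\le N^{-3}.$$

Let $g_j$ be defined by Eq. 9, with the keys of index above $j$ never active. Levels are then at most $j$, so $g_j$ depends only on $Z_1,\dots,Z_{j+1}$. Also $g_j(x,y)=g(x,y)$ unless $x$ or $y$ holds a key of index above $j$.

Fix the random seed of the algorithm. Consider the simulated run in which query $i$ is answered with $g_{i-1}$.

- Query $i$ depends only on $Z_1,\dots,Z_{i-1}$. The probability that one of its two programs holds a key of index at least $i$ is therefore at most $2N\cdot N^{-3}$. If this never happens, the simulated run is the true run.
- The simulated output is independent of $Z_{N-1}$. By Markov's inequality, it gives mass at least $1/2$ to the holders of that key with probability at most $2N^{-3}$.

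The total probability of the bad events is at most $(N^2/2+2N(N-2)+2)N^{-3}\le3/N$. □

### 4.3 Additions destabilize a mixture

Let $\mu,\mu'$ be distributions on levels, and write $\Lambda(t,\mu')=\sum_{t'}\mu'(t')\Lambda(t,t')$. A key $\tau$ is a **target** for $(\mu,\mu')$ if it has two properties.

- **Visibility:** $E\,H_\tau(T,T')\ge\alpha$, for independent $T\sim\mu$ and $T'\sim\mu'$.
- **Progress:** $\mu\{t<\tau:\ \Lambda(\tau,\mu')-\Lambda(t,\mu')<\beta\}\le\beta$.

**Lemma 4.2 (A stable mixture has no target)**
*Assume that the keys are separated. Let $p,q$ be mixtures whose levels have laws $\mu,\mu'$. Suppose that $E_{x\sim p}\,w(x)\le\alpha/4$, and that $g(sp,q)\le g(p,q)+\varepsilon$ for every addition $s$. Then $(\mu,\mu')$ has no target.*

**Proof:** With $y\sim q$ and $T'=T(y)$, define

$$F(x,t)=E\Big[\lambda\Lambda(t,T')+\gamma\sum_\sigma\big(H_\sigma(t,T')c_\sigma(x)-H_\sigma(T',t)c_\sigma(y)\big)\Big].$$

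Then $|F|\le2\lambda$. For two programs $x,x'$, whose levels we compute from the same variables $\xi$,

$$\begin{aligned}g(x',q)-g(x,q)={}&E[F(x',T(x))-F(x,T(x))]\\&+E[F(x',T(x'))-F(x',T(x))]\\&-[\pi(x')-\pi(x)].\end{aligned} \tag{11}$$

Assume, for a contradiction, that $\tau$ is a target. Take $x'=x\cup\{a\}$, sum Eq. 11 over the $\ell(1-c_\tau(x))$ patterns $a\in Z_\tau\setminus x$, and average over $x\sim p$. The left side becomes the total gain of $\ell$ additions, so it is at most $\ell\varepsilon$. We bound the three terms on the right from below.

*First term.* Adding $a$ raises $c_\tau$ by $1/\ell$ and lowers no $c_\sigma$. The total is therefore at least

$$\gamma\,E[(1-c_\tau(x))\,H_\tau(T(x),T')].$$

The hint vanishes unless $T(x)<\tau$. Given $x$, this event has probability at most $w(x)+4(1-c_\tau(x))$, by Eq. 6. So the programs with $1-c_\tau(x)<\alpha/16$ contribute at most $\alpha/4+\alpha/4$ to $E\,H_\tau$. By visibility, the other programs contribute at least $\alpha/2$. The first term is thus at least

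$$\gamma\cdot\frac\alpha{16}\cdot\frac\alpha2=8\gamma\beta.$$

*Second term.* Let $\tilde T$ be the level computed as for $x$, except that key $\tau$ uses $c_\tau(x)+1/\ell$. We pass from $T(x)$ to $\tilde T$, and then from $\tilde T$ to $T(x')$.

- If $\tilde T\ne T(x)$, then $\tilde T=\tau$ and $T(x)=t$ for some $t<\tau$. Given that $x$ does not fail and $T(x)=t<\tau$, the variable $\xi_\tau$ is uniform on $(\psi(c_\tau(x)),1)$. By Eq. 7,
$$\sum_aP(T(x)=t,\ \tilde T=\tau)\le2P(T(x)=t).$$
Moreover,
$$F(x',\tau)-F(x',t)\ge\lambda[\Lambda(\tau,\mu')-\Lambda(t,\mu')]-2\gamma.$$
This is always at least $-2\gamma$. It is nonnegative when the bracket is at least $\beta$, because $2\gamma=\lambda\beta$. By the progress property, the total loss in this step is at most $4\gamma\beta$.

- There are two ways to have $T(x')\ne\tilde T$. The first is that $x'$ fails and $x$ does not, which has probability at most $1/(R\ell)$. The second is that neither fails and another key $\sigma$, with $a\in Z_\sigma$, becomes active. This has probability at most $4/\ell$ for each $\sigma$, and it requires that $x$ holds $\sigma$. By Eq. 10 and separation, there are at most $4R\eta\ell$ such pairs $(a,\sigma)$. The probabilities therefore sum to at most $1/R+16R\eta$. Each change costs at most $4\lambda\le1$, so the total loss in this step is at most $1/R+64\lambda R\eta$.

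*Third term.* The total loss is at most $1/R$.

Altogether,

$$2\lambda\beta^2=4\gamma\beta\le\ell\varepsilon+\frac2R+64\lambda R\eta.$$

By Eq. 4 and Eq. 5, each of the three terms on the right is at most $\lambda\beta^2/2$. This is a contradiction. □

### 4.4 Hints on which many pairs agree

Write levels with $D$ binary digits, most significant first. A *dyadic interval of depth $j$* is the set of levels with given first $j$ digits. Fix an integer $m$ with $D<2^m$. Let $H_\tau(t,t')$ be the probability that the following function returns $\tau$.

> **Function** $hint(t,t')$
> **if** $t>t'$ or $t=N-1$ **then** return nothing.
> **if** $t=t'$ **then** return $t+1$.
> Let $b$ be the index of the first digit where $t$ and $t'$ differ.
> Draw $i$ uniformly in $\{0,\dots,m-1\}$, and let $j=\min(D,\,2^i\lceil b/2^i\rceil)$.
> With probability $1/2$, return the least element of the depth-$j$ interval containing $t'$.
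> Otherwise, return one plus the greatest element of the depth-$j$ interval containing $t$.

Since $j\ge b$, the last two lines return a value in $(t,t']$. So these are admissible hints. The use of common prefixes to agree on a point between two samples is borrowed from work on the interior point problem (Bun *et al.*, 2015).

**Lemma 4.3 (Agreement)**
*For every distribution $\mu$ on levels with $\mu(N-1)<1/2$, there is a $\tau$ such that $E\,H_\tau(T,T')\ge1/(32m^2)$, where $T,T'$ are independent with law $\mu$.*

**Proof:** Let $I_0$ be the set of all levels, and let $I_j$ be a half of $I_{j-1}$ of largest $\mu$-mass.

Suppose first that $I_D=\{t_0\}$ has mass at least $1/2$. Then $t_0<N-1$, and $\tau=t_0+1$ is returned with probability at least $1/4$.

Otherwise, let $J$ be the first index with $\mu(I_J)<1/2$. Then $\mu(I_J)\ge1/4$. For $u\notin I_J$, let $b(u)\in\{1,\dots,J\}$ be the first $b$ with $u\notin I_b$. This is the first digit where $u$ differs from any element of $I_J$.

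- The binary expansion of $J$ splits $\{1,\dots,J\}$ into at most $m$ blocks $(j-2^i,j]$, where $2^i$ divides $j$ and $i<m$.
- Classify each $u\notin I_J$ by the block containing $b(u)$, and by whether $u$ is below or above $I_J$. Some class $U$ has mass at least $1/(4m)$. Let $(j-2^i,j]$ be its block.
- For a pair with one level in $U$ and the other in $I_J$, drawing this $i$ produces this $j$. The depth-$j$ interval containing the latter level is $I_j$.

If $U$ is below $I_J$, every pair in $U\times I_J$ returns $\min I_j$ with probability at least $1/(2m)$. If $U$ is above, every pair in $I_J\times U$ returns $1+\max I_j$ with at least that probability. In both cases one value has probability at least $\frac1{4m}\cdot\frac14\cdot\frac1{2m}$. □

The loss in this lemma is only polynomial in $\log\log N$. This is what makes the next bound almost tight.

### 4.5 The lower bound

**Theorem 4.4 (Exhaustive search is almost optimal)**
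*There are constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{-2}\le K\le e^{1/\varepsilon}$, and set*

$$B=K^{\,c/(\varepsilon\ln^{28}(1/\varepsilon))}.$$

*For every algorithm making at most $B$ queries, there is a game on $K$ patterns on which its output is $\varepsilon$-stable for $S_+$ with probability at most $3/B$.*

**Remark:** The output may be any mixture, including one supported on programs that were never queried. The bound also holds for every set of modifications containing $S_+$. The exponent 28 is not optimized.

**Proof:** First, we choose the parameters. Let

$$m=\lfloor2\log_2(1/\varepsilon)\rfloor+1,\qquad\alpha=\frac1{32m^2},\qquad\lambda=\frac\alpha{24}.$$

Let $\ell$ be the largest even integer not exceeding $\lambda\beta^2/(2\varepsilon)$, and set

$$k=\lfloor K/\ell\rfloor,\qquad D=\Big\lfloor\frac{\eta\ell}{12}\log_2K\Big\rfloor.$$

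By Eq. 4, $\eta=\Theta(\alpha^9)$ and $\ell=\Theta(\alpha^5/\varepsilon)$. Hence $\eta\ell=\Theta(1/(\varepsilon m^{28}))$.

Since $\ell\le1/(2\varepsilon)$ and $K\ge\varepsilon^{-2}$, we have $k\ge\sqrt K\ge1/\varepsilon$. For small $\varepsilon$ this gives $\eta k\ge eK^{1/4}\ge9$, and Eq. 5 follows. Since $K\le e^{1/\varepsilon}$, we have $D\le\varepsilon^{-2}<2^m$. Finally $N-2\ge B$, if $c$ and $\varepsilon_0$ are small enough.

We use the game of Eq. 9 with $\Lambda(t,t')=\mathrm{sign}(t-t')$, the hints of Section 4.4, and $\pi=w/2$.

Second, we show that stability requires the last key. Assume that the keys are separated and that $p$ is $\varepsilon$-stable. Let $\mu$ be the law of its level.

- The reset gives $\varepsilon\ge g(\emptyset,p)\ge\frac12E_pw-2\lambda$. Since $\varepsilon\le\lambda$, we get $E_pw\le6\lambda=\alpha/4$.
- Lemma 4.2, with $q=p$, therefore shows that $(\mu,\mu)$ has no target.
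- For $t<\tau$ we have $\Lambda(\tau,\mu)-\Lambda(t,\mu)\ge\mu([t,\tau))$. The levels $t<\tau$ with $\mu([t,\tau))<\beta$, if there are any, form an interval $[t_0,\tau)$ of mass less than $\beta$. So every $\tau$ has the progress property.
- Hence no $\tau$ has the visibility property. By Lemma 4.3, $\mu(N-1)\ge1/2$.

Thus $p$ gives mass at least $1/2$ to programs holding key $N-1$. By Lemma 4.1, the algorithm succeeds with probability at most $3/N\le3/B$ on average over the keys. The same bound then holds for some fixed keys. □

**Remark:** The difficulty does not come from the size of the answer. For separated keys, the single program $x=Z_{N-1}$ has fewer than $1/\varepsilon$ patterns and is $0$-stable. Its level is $N-1$ except with probability $1/R$, and one addition activates no other key. By Eq. 11, an addition gains at most $(\gamma+4\lambda-1/2)/(R\ell)<0$ if the pattern is new. The reset gains at most $-\lambda(1-1/R)+\gamma+1/(2R)<0$.

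## 5 Two populations and single-pattern modifications

Coevolution often uses two populations, each adapting to the other. Let $S_\pm$ consist of the $K$ additions and the $K$ deletions of one pattern, with no reset. A pair $(p,q)$ is **$\varepsilon$-stable** if, for all $s\in S_\pm$,

$$g(sp,q)\le g(p,q)+\varepsilon\qquad\text{and}\qquad g(sq,p)\le g(q,p)+\varepsilon.$$

Such a pair exists by Theorem 3.1. One may view the situation as a zero-sum game between two teams of $K$ players, each player controlling one pattern. Stable pairs of product distributions are then the $\varepsilon$-Nash equilibria. Here we also allow arbitrary correlation inside each team.

One population may now be far ahead of the other, so the ladder must reward catching up. Let $2^{h(t,t')}$ be the size of the smallest dyadic interval containing $t$ and $t'$, and set

$$\Lambda(t,t')=\mathrm{sign}(t-t')\,h(t,t')/D.$$

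This is antisymmetric and nondecreasing in $t$.

For the hints, draw uniformly from a list of $D+1$ values: the value $t'+1$, and the least element of each dyadic interval of depth $1,\dots,D$ containing $t'$. Return the drawn value $\tau$ if $t<\tau\le N-1$, and nothing otherwise. Take $\alpha=1/(32D^3)$.

**Lemma 5.1 (One side has a target)**
*With this ladder and these hints, if $\mu(N-1)<1/2$, then $(\mu,\mu')$ or $(\mu',\mu)$ has a target.*

**Proof:** Let $\theta=1/(4D)$. Suppose first that some dyadic interval has a lower half $I$ and an upper half $I'$ with $\mu(I)\ge\theta$ and $\mu'(I')\ge\theta$. Take $\tau=\min I'$.

- Visibility holds because $E\,H_\tau\ge\theta^2/(D+1)\ge\alpha$.
- For all $t<\tau$ and $t'\in I'$, we have $\Lambda(\tau,t')-\Lambda(t,t')\ge1/D$. By monotonicity, $\Lambda(\tau,\mu')-\Lambda(t,\mu')\ge\theta/D\ge\beta$. So progress holds.

The same argument applies with $\mu$ and $\mu'$ exchanged.

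Suppose now that there is no such interval in either order. Consider a dyadic interval with mass at least $3/4$ under both laws. Then one of its halves has mass less than $\theta$ under both laws. Indeed, if the upper half does not, say $\mu'(I')\ge\theta$, then $\mu(I)<\theta$. Hence $\mu(I')\ge\theta$, and so $\mu'(I)<\theta$.

Start from the set of all levels and discard such a half $D$ times. Each law loses less than $D\theta=1/4$, so we reach a level $t_0$ of mass at least $3/4$ under both. By assumption $t_0<N-1$. Take $\tau=t_0+1$. Then $E\,H_\tau\ge(9/16)/(D+1)\ge\alpha$, and $\Lambda(\tau,\mu')-\Lambda(t,\mu')\ge3/(4D)\ge\beta$ for all $t<\tau$. □

**Theorem 5.2 (Mixed local equilibria)**
*There is a constant $c>0$ with the following property. Let $n=\min(K,1/\varepsilon)$ be large enough, and set $B=2^{n^c}$. For every algorithm making at most $B$ queries, there is a game on $K$ patterns on which it outputs an $\varepsilon$-stable pair with probability at most $3/B$.*

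**Proof:** Given $D$, set $\lambda=10^{-12}\alpha^2\beta^6$ and $k=\lceil9/\eta\rceil$. Let $\ell$ be the least even integer with $\eta\ell\ge3D$, and let $K_0=\ell k$. Both $K_0$ and $2K_0/(\lambda\beta^2)$ are bounded by a fixed polynomial in $D$. We can thus choose $D=n^{\Omega(1)}$ with

$$K_0\le K\qquad\text{and}\qquad K_0\varepsilon\le\lambda\beta^2/2.$$

Then Eq. 5 holds, and $N-2\ge B$ for small $c$. The game ignores the patterns outside the $\ell$ groups, so we may assume $K=K_0$. We use the penalty $\pi(x)=|x|/(2K_0)$, which is admissible because $k\ge R$.

Assume that the keys are separated and that $(p,q)$ is $\varepsilon$-stable. We use the deletions to bound $E_pw$. Apply Eq. 11 with $x'=x\setminus\{a\}$, and sum over $a\in x$.

- The first term sums to $-\gamma E\sum_\sigma H_\sigma(T(x),T')c_\sigma(x)\ge-\gamma$.
- The third term sums to $|x|/(2K_0)$.
- In the second term, the level changes only if the failure disappears or the key $T(x)$ becomes inactive. The probabilities of the first event sum to at most 1. For the second event, Eq. 8 and $P(T(x)=\sigma)\le\psi(c_\sigma(x))$ bound the sum by
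$$\sum_{\sigma\ge1:\ P(T(x)=\sigma)>0}\frac{4P(T(x)=\sigma)}{\sqrt{\psi(c_\sigma(x))}}\le4\sum_{\sigma\ge1}\sqrt{P(T(x)=\sigma)}\le8\sqrt R.$$
The last step uses Eq. 10 and the Cauchy–Schwarz inequality. Each change costs at most $4\lambda$.

The total gain of all deletions is at most $K_0\varepsilon\le\lambda$. Averaging over $x\sim p$ therefore gives

$$\frac{E_p|x|}{2K_0}\le\lambda+\gamma+4\lambda(1+8\sqrt R)\le38\lambda\sqrt R.$$

Now $k/R\le1280/\beta^2$ and $R\le5/(\lambda\beta^2)$. Hence

$$E_pw\le\frac kR\cdot\frac{E_p|x|}{K_0}\le76\cdot1280\cdot\frac{\sqrt{5\lambda}}{\beta^3}\le\frac\alpha4.$$

The same bound holds for $q$. By Lemma 4.2, neither $(\mu,\mu')$ nor $(\mu',\mu)$ has a target. By Lemma 5.1, $\mu(N-1)\ge1/2$. So $p$ gives mass at least $1/2$ to programs holding the last key, and Lemma 4.1 concludes the proof. □

## 6 Conclusions

Races control the statistical risk of each validation. Under transitivity, this is enough to reach a stable program at polynomial cost. Without transitivity, a stable mixture still exists within $O(1/\varepsilon)$ modifications, but finding one costs $K^{\tilde\Theta(1/\varepsilon)}$ games in the range of Theorem 4.4.

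The lower bound holds without noise, so better confidence intervals cannot remove it. It holds for all algorithms, so no archive or population scheme can remove it either. A polynomial guarantee for self-play must assume some structure of the game, or settle for a weaker goal such as correlated stability. These are worst-case asymptotic statements, and they do not say that any particular game, such as Go, is hard.

**Further work:** We do not know whether the polylogarithmic factor in Theorem 4.4 can be removed. For two populations, the correct power of $1/\varepsilon$ in the exponent remains open. It would also be useful to find a condition, weaker than transitivity and testable from game records, under which chained races have polynomial cost.

## References

ALDOUS D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, **11**, 403–413.

BABICHENKO Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM*, **63**(4).

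BERNASCONI M., CASTIGLIONI M., CELLI A. & HOLLENDER A. (2026). Min-max optimization requires exponentially many queries. Preprint.

BUN M., NISSIM K., STEMMER U. & VADHAN S. (2015). Differentially private release and learning of threshold functions. In *FOCS*.

CAI Y., DASKALAKIS C., LUO H., WEI C.-Y. & ZHENG W. (2024). On tractable $\Phi$-equilibria in non-concave games. In *NeurIPS*.

CARMON Y., DUCHI J., HINDER O. & SIDFORD A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120.

DASKALAKIS C., SKOULAKIS S. & ZAMPETAKIS M. (2021). The complexity of constrained min-max optimization. In *STOC*.

FICICI S. & POLLACK J. (2003). A game-theoretic memory mechanism for coevolution. In *GECCO*.

GORDON G., GREENWALD A. & MARKS C. (2008). No-regret learning in convex games. In *ICML*.

HAZAN E. & KOREN T. (2016). The computational power of optimization in online learning. In *STOC*.

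HOOCK J.-B. & TEYTAUD O. (2010). Bandit-based genetic programming with application to reinforcement learning.

LANCTOT M., ZAMBALDI V., GRUSLYS A., LAZARIDOU A., TUYLS K., PÉROLAT J., SILVER D. & GRAEPEL T. (2017). A unified game-theoretic approach to multiagent reinforcement learning. In *NIPS*.

MCMAHAN H. B., GORDON G. & BLUM A. (2003). Planning in the presence of cost functions controlled by an adversary. In *ICML*.

ROSIN C. & BELEW R. (1997). New methods for competitive coevolution. *Evolutionary Computation*, **5**(1), 1–29.

RUBINSTEIN A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*.

ZHANG B. H., ANAGNOSTIDES I., FARINA G. & SANDHOLM T. (2024). Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. In *NeurIPS*.

ZHANG B. H. & SANDHOLM T. (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. In *IJCAI*.
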